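# Schur Transforms of Polynomial Width Are Efficiently Learnable under Rapid Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fragment classification asks which dynamically disconnected sector contains a given quantum state. The existing guarantee for this task needs sectors of polynomial dimension, but typical sectors of the standard fragmented chains are exponentially large. We show that in one dimension the sector dimension can be replaced by the *width* of the diagram that records how sectors branch as sites are removed. The width can be exponentially smaller. We assume that every initial segment of the chain can be mixed within its sectors by a given efficient random circuit, a condition implied by an inverse-polynomial relaxation gap. From one copy of one state per sector, our algorithm then learns a circuit for the Schur transform on those sectors, in time polynomial in the system size, the width and the mixing cost. It treats the generators as black boxes, and the learned circuit classifies every state of those sectors with exponentially small error. We verify the assumptions with plain random circuits for the $t$–$J_z$ and spin-1/2 Temperley–Lieb chains, and with a model-specific mixer for Temperley–Lieb chains of higher spin.

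## 1 Introduction

A Schur transform separates the degrees of freedom on which an algebra acts from those it conserves. Efficient Schur and Fourier transforms are known for many groups and algebras (Beals, 1997; Moore et al., 2003; Bacon et al., 2006; Berg, 2012; Krovi, 2019; Nguyen, 2023; Foxman et al., 2026). These constructions start from an explicit knowledge of the representation theory. Less is known when that structure has to be discovered. State hidden subgroup algorithms find a subgroup of a group that is already known (Holt & Subramanian, 2026; Epperly et al., 2026). Classical methods that start from local generators either diagonalize exponentially large matrices or are efficient when the commutant is small (Moudgalya & Motrunich, 2023), which it is not in a fragmented system.

Mints & Anschuetz (2025) proposed learning the Schur transform of a fragmented system from its generators and from example states. They analyze a quantum neural network for this task, assuming eigenstate thermalization and Krylov dimensions $N_\lambda$ of polynomial size. The second assumption is essential to their method, since their expression for the gradient variance decays like $1/N_\lambda$. In the Temperley–Lieb and $t$–$J_z$ chains, however, typical sectors have exponential dimension.

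In this work we remove the restriction on dimension for chains that have polynomial width and mix rapidly. Our algorithm learns the sectors one site at a time, and each step is a problem of polynomial dimension. It returns a polynomial-size classical description of the exponentially large representations, together with a circuit for their Schur transform. To our knowledge it is the first general polynomial-time method that allows both the Krylov dimensions and their multiplicities to be exponential. Training proceeds layer by layer rather than by gradient descent, and we make no claim about classical hardness.

Section 2 introduces the task and the two conditions. Section 3 presents the algorithm and explains why conditions of this kind are needed. Section 4 treats examples, and Section 5 lists open questions. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Fragmentation and the Path Basis

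Let $h_1,\dots,h_m$ be Hermitian operators of norm at most $1$ on a space $\mathcal H$ of dimension at most $2^n$. The unital algebra they generate decomposes the space as $\mathcal H=\bigoplus_\lambda V_\lambda\otimes M_\lambda$. It acts irreducibly on the Krylov space $V_\lambda$ and trivially on the multiplicity space $M_\lambda$ (Moudgalya & Motrunich, 2022). We call each summand a *sector*. Fix a sum of sectors $\mathcal H'$, possibly all of $\mathcal H$, that contains the training and test states. All operators are restricted to $\mathcal H'$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

Throughout, the generators are divided into *layers* $1,\dots,L$, and generators in layers $j$ and $k$ commute whenever $|j-k|\ge2$. On an open nearest-neighbor chain, layer $k$ consists of the terms whose rightmost site is $k$. Longer finite ranges are handled by grouping sites. Taking $L=1$ imposes no condition on the generators.

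Let $S_k$ be the set of unitaries $u=e^{ih}$ with $h$ in layer $k$. Let $\mathcal A_k$ be the unital $*$-algebra generated by $S_1,\dots,S_k$, with $\mathcal A_0=\mathbb C$.

The *Bratteli diagram* has one vertex $\nu$ at level $k$ for each irreducible representation $V_\nu$ of $\mathcal A_k$. We write $N_\nu=\dim V_\nu$. There is one edge $\mu\to\nu$ for each copy of $V_\mu$ in the restriction of $V_\nu$ to $\mathcal A_{k-1}$, and we call such a $\mu$ a *parent* of $\nu$. A state has *label* $\nu$ at level $k$ if it lies in the range of the corresponding central projector $P_\nu\in\mathcal A_k$.

A *gauge* assigns to the edges into each $\nu$ isometric intertwiners $V_\mu\to V_\nu$ with orthogonal ranges. It gives $V_\nu$ an orthonormal basis $|q\rangle$ indexed by the paths $q$ from the root to $\nu$. For two such paths we regard $|q\rangle\langle q'|$ as an element of $\mathcal A_k$. Inside $\mathcal A_{k+1}$,
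$$|q\rangle\langle q'|=\sum_{f\text{ leaving }\nu}|qf\rangle\langle q'f|.\tag{1}$$

A generator $u\in S_k$ commutes with $\mathcal A_{k-2}$. By Schur's lemma it changes only the last two edges of a path to $\nu$:
$$u\,|q\,e\,f\rangle=\sum_{e',f'}u^\nu_{e'f',\,ef}\,|q\,e'f'\rangle .\tag{2}$$
The *local matrix* $u^\nu$ is a unitary indexed by the two-edge paths ending at $\nu$, and it is block diagonal in their starting vertex. To include $k=1$, we attach one dummy edge entering the root.

### 2.2 The Classification Task

Choose one *standard* edge into each vertex. Following these edges backwards gives a standard path $s_\nu$ to every $\nu$.

**Definition 1 (Schur transform).** Let $\mathcal S$ be a set of vertices closed under taking parents. Its Schur transform at level $k$ is the partial isometry
$$W_k=\sum_{\nu\in\mathcal S\text{ at level }k}\ \sum_{q\text{ ending at }\nu}|s_\nu\rangle\langle q|\otimes|q\rangle ,$$
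where the second factor is an ancillary register that stores $q$ as a list of edges.

Thus $W_L$ moves the Krylov degrees of freedom into an explicit register and leaves the multiplicity space untouched. The last edge in the register names the sector.

We are given one copy of each of $M$ unknown states, each lying in a single sector. Let $\Gamma$ be the set of these sectors. Its *ancestors* are the vertices from which $\Gamma$ can be reached, including $\Gamma$ itself. The task is to construct $W_L$ for the set of ancestors.

### 2.3 Generator Circuits

A *level-$k$ circuit* consists of arbitrary two-qubit gates on ancillas and controlled applications of $u^{\pm1}$ for $u\in S_1\cup\dots\cup S_k$. Our algorithm touches the system only through such circuits, so it needs no classical description of the generators.

A circuit *block-encodes* the operator obtained by preparing some ancillas in $|0\rangle$ and projecting some onto $|0\rangle$ at the end. For a level-$k$ circuit, the entries of this operator lie in $\mathcal A_k$. We call an operator *available* if we can block-encode it to any error $\xi$ with size polynomial in $\log(1/\xi)$ and the other parameters. These errors add over a computation and can be made exponentially small, so we omit them.

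We use the following results of Gilyén et al. (2019).

1. Products, adjoints and efficiently samplable averages of available operators are available.
2. Let $\phi$ be a real even or odd polynomial bounded by $1$ on $[-1,1]$. It can be applied to the singular values of a block-encoded operator with $O(\deg\phi)$ calls. Degree $O(\Delta^{-1}\log(1/\xi))$ suffices to approximate a step to error $\xi$ outside a window of width $\Delta$.
3. Consequently, if $a$ is available and its nonzero singular values are at least inverse polynomial, then the partial isometry $\operatorname{pol}(a)$ in its polar decomposition is available.
4. If $a$ is available and Hermitian, its spectral projector onto an interval is available and can be measured, provided the endpoints are at inverse-polynomial distance from the spectrum.

Each use of these facts can multiply the circuit size by a polynomial. We therefore nest them only to a depth independent of $L$.

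### 2.4 Trainability Conditions

**Definition 2 (Width).** The width $w$ of $\Gamma$ is the maximum, over $k$, of the number of edges ending at ancestors of $\Gamma$ at level $k$.

There are at most $Lw$ ancestors besides the root, and their local matrices have dimension at most $w^2$. The width thus plays the role that bond dimension plays in matrix product state tomography (Cramer et al., 2010). It is small whenever the Krylov subspaces are either small or few.

**Proposition 1.** We have $w\le\sum_{\lambda\in\Gamma}N_\lambda$. On a nearest-neighbor chain of $d$-level sites, we also have $w\le d\max_{k<L}K_k$, where $K_k$ counts the Krylov subspaces of the first $k$ sites with multiplicity.

*Proof.* Every edge into an ancestor lies on a path to $\Gamma$, and each path has one edge per level. For the second bound, the first $k$ sites split into $dK_{k-1}$ irreducible summands under the first $k-1$ layers. Each edge ending at level $k$ accounts for at least one of them. ∎

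For the second condition, let $E_k$ be the Hilbert–Schmidt projection onto the commutant of $\mathcal A_k$.

**Hypothesis 1 (Mixing).** For each $k$ we are given a level-$k$ circuit of size at most $T$. Controlled on a seed, it applies a unitary $g\in\mathcal A_k$ and restores its work qubits. For a uniformly random seed and every operator $X$ on $\mathcal H'$,
$$\|\mathbb E\,gXg^\dagger-E_k(X)\|_2\le\tfrac12\|X\|_2 .$$

We call this circuit a *mixer*. Composing $t$ independent copies replaces $1/2$ by $2^{-t}$.

No knowledge of the algebra is needed to build a mixer if the system has a *relaxation gap* $\gamma$. This means that for all $k$ and $X$,
$$\sum_{u\in S_1\cup\dots\cup S_k}\|[u,X]\|_2^2\ \ge\ \gamma\,\|X-E_k(X)\|_2^2 .\tag{3}$$
Indeed, consider a *lazy step*, which applies each $u^{\pm1}$ with the same probability $\Theta(1/m)$ and does nothing with probability at least $1/2$. Its channel is positive semidefinite with gap $\Omega(\gamma/m)$. Hence $O(m/\gamma)$ lazy steps form a mixer. Up to a constant factor, $\gamma$ is the smallest gap, over initial segments, of the super-Hamiltonian $\sum_i[h_i,[h_i,\cdot\,]]$ of Moudgalya & Motrunich (2024).

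## 3 Main Results

### 3.1 The Ansatz Construction

For an edge $e:\mu\to\nu$, define
$$P_e=\sum_{q\text{ ending at }\mu}|qe\rangle\langle qe|,\qquad v_e=|s_\nu\rangle\langle s_\mu e|,\qquad p_\nu=|s_\nu\rangle\langle s_\nu|=\prod_{e'\in s_\nu}P_{e'} .$$
Our circuit is a cascade. Each stage records one edge and then uses $v_e$ to return the system to a standard path.

**Lemma 1.** Let $\mathcal S$ be a known set of ancestors, closed under taking parents, and suppose $v_e$ is available for every edge into $\mathcal S$. Then each $W_k$ is available, and we can measure whether the level-$k$ label is in $\mathcal S$. If it is, we can read the label $\nu$ and reset $V_\nu$ to $|s_\nu\rangle$. We can also apply to $V_\nu$ any unitary given by an efficient circuit on paths.

*Proof.* The operator $\sum_e v_e\otimes|e\rangle$, summed over the edges into $\mathcal S$ at one level, is a partial isometry. We block-encode $1/w$ times it and take the polar part. By (1), $v_{e_k}\cdots v_{e_1}$ equals $|s_\nu\rangle\langle q|$ if $q=e_1\cdots e_k$ is a path to $\nu$, and it vanishes if $q$ is not a path. So the product of the stages is $W_k$.

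We measure the projector $W_k^\dagger W_k$ to test the label. We reset by applying $W_k$ and measuring the path. We apply an endpoint-preserving path unitary $X$ as $W_k^\dagger(1\otimes X)W_k$. ∎

### 3.2 Efficient Trainability

We assume Hypothesis 1 throughout this subsection.

Learning the $v_e$ level by level meets two obstacles. If each level calls the circuits of the previous level several times, the circuit size grows exponentially in $L$. If each level amplifies the previous statistical error by even a constant factor, so does the training time.

The next lemma removes the first obstacle. It builds a coarse transform directly from classical data.

**Lemma 2 (Lifting).** There is an $\eta=1/\operatorname{poly}(n,m,L,T,w)$ with the following property. Let $\nu$ be an ancestor of $\Gamma$ at level $k$. Suppose we know the diagram of ancestors of $\nu$, and unitaries within $\eta$ of their local matrices in some gauge. From these data and the mixers alone, we can construct a polynomial-size level-$k$ circuit that block-encodes an operator within $1/(200w)$ of
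$$U_\nu=\frac1{\sqrt{N_\nu}}\sum_{q,q'\text{ ending at }\nu}|q'\rangle\langle q|\otimes|q'\rangle_A|q\rangle_B .$$

For a group, $U_\nu$ is the map obtained by generalized phase estimation (Bacon et al., 2006). Here there is no known Fourier transform to use. Instead we extend two path registers by a common edge, as in Beals (1997) and Moore et al. (2003). We then follow a sequence of overlapping projectors, in the spirit of Aharonov & Ta-Shma (2003).

Fix this $\eta$. The root counts as *trained*. Any other vertex $\nu$ is trained when:

1. its parents are trained;
2. its incoming edges are known, with a fixed gauge and standard edge;
3. $P_e$ and $v_e$ are available for these edges;
4. unitaries within $\eta$ of its local matrices in this gauge are known.

The next lemma removes the second obstacle. Rounding converts the statistical error into a change of gauge.

**Lemma 3 (Sharpening).** Let $\nu$ be an ancestor whose parents are trained. Suppose we know the edges into $\nu$, and unitaries within $\eta$ of its local matrices in some gauge extending the trained one. Then there is a possibly different gauge on these edges in which $P_e$ and $v_e$ are available. Their circuit sizes are bounded by a single polynomial for all $\nu$.

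It remains to obtain the data for a new vertex. Once the first $k-2$ edges are set to a standard path, only a space of dimension at most $w^2$ is left.

**Lemma 4 (Local learning).** Suppose we hold one copy of a state whose level-$k$ label is an untrained ancestor $\nu$ and whose level-$(k-1)$ label is trained. There is a procedure that uses only level-$k$ circuits and runs in time $\operatorname{poly}(n,m,L,T,w,1/\eta,1/\epsilon')$. With probability at least $1-\epsilon'$, it does one of the following.

- **(a)** It leaves the state with an untrained label at level $k-1$.
- **(b)** It correctly reports that all parents of $\nu$ are trained, and it outputs the data required by Lemma 3.

**Theorem 1.** Suppose the generators are layered as in Section 2.1 and Hypothesis 1 holds. We are given one copy of each of $M$ states, each in a single sector, and an upper bound $w$ on the width of their set of sectors $\Gamma$. There is a quantum algorithm that runs in time $\operatorname{poly}(n,m,L,M,T,w,1/\epsilon)$ and, with probability at least $1-\epsilon$, outputs:

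1. the diagram of ancestors of $\Gamma$, with the sector of each training state marked;
2. all local matrices of these ancestors, in one gauge, to error $\epsilon$;
3. for every $k$ and any later choice of $\xi>0$, a circuit of size $\operatorname{poly}(n,m,L,T,w,\log(1/\xi))$ that block-encodes $W_k$ in that gauge to error $\xi$.

In particular, given one copy of any state in any sector of $\mathcal H'$, the learned circuit names the sector or reports that it is not in $\Gamma$, with error probability $O(\xi)$.

**Remark.** The classifier generalizes over Krylov states as well as multiplicity states, whereas the network of Mints & Anschuetz generalizes only over the latter. Their finer task also labels orthogonal Krylov states within a sector. After $W_L$, such states become orthogonal pure states of the path register. When $\sum_{\lambda\in\Gamma}N_\lambda$ is polynomial, tomography of that register on further copies solves the finer task too. In that case one may take $L=1$, so no geometry is needed.

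### 3.3 The Role of the Two Conditions

At polynomial width, an efficient mixer is necessary for efficient transforms at every level.

**Proposition 2.** Suppose $\mathcal H'$ is the sum of the sectors in $\Gamma$, its diagram is known and has polynomial width, and each $W_k$ is available through level-$k$ circuits. Then Hypothesis 1 holds with polynomial $T$.

*Proof.* Counting paths by dynamic programming gives an efficient reversible numbering of the paths to $\nu$ by $\mathbb Z_{N_\nu}$. For each $\nu$ at level $k$, choose an independent random sign and a random Weyl (generalized Pauli) operator on $\mathbb C^{N_\nu}$. Apply them as in Lemma 1. The signs remove coherences between labels, and the Weyl operators depolarize each $V_\nu$. The average is therefore $E_k$. ∎

Mixing alone is unlikely to suffice.

**Proposition 3.** If the classification guarantee of Theorem 1 held with running time and circuit size independent of $w$, then graph isomorphism would be in $\mathsf{BQP}$.

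The reduction, given in Appendix B, uses one layer of efficiently implementable but nonlocal generators.

## 4 Applications

The *$t$–$J_z$ chain* has sites with states $0,\uparrow,\downarrow$. Its generators are $S_i^z$, $S_i^zS_{i+1}^z$ and the hopping terms $\sum_\sigma(|0\sigma\rangle\langle\sigma0|+|\sigma0\rangle\langle0\sigma|)$. A sector is a string of spins, and a string of length $\ell$ has Krylov dimension $\binom L\ell$.

The *Temperley–Lieb chain* has $d$-level sites. Its generators are the projectors $h_i$ onto $d^{-1/2}\sum_a|aa\rangle$ on sites $i,i+1$. It has $\lfloor L/2\rfloor+1$ sectors. For $d\ge3$, many of them have both exponential dimension and exponential multiplicity.

**Proposition 4.** On open chains of length $L$, with $\mathcal H'=\mathcal H$:

1. The $t$–$J_z$ chain has $\gamma=\Omega(L^{-4})$, and any $M$ sectors have width at most $2M(L+1)$.
2. The Temperley–Lieb chain has width at most $L$ for every fixed $d\ge2$. For $d=2$ it has $\gamma=\Omega(L^{-4})$. For $d\ge3$ every $W_k$ is available, so Hypothesis 1 holds with polynomial $T$.

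In the two cases with a proved gap, a learner that knows nothing about the model beyond its layers and these bounds learns the Schur transform in polynomial time. The training states are arbitrary, so they may come from a quench of unknown duration. By Proposition 1, the same holds for every chain with an inverse-polynomial relaxation gap and polynomially many Krylov subspaces on each initial segment.

The conclusion for $d\ge3$ is weaker. Our mixer there comes from a Schur transform that we construct by hand from the Temperley–Lieb relations. This gives an efficient classifier for all sectors, but it does not show that the model can be learned without prior knowledge. That would follow from an inverse-polynomial bound in (3), which we have not proved.

## 5 Conclusion

For layered generators with an efficient mixer, fragment classification has a cost polynomial in the width of the Bratteli diagram, however large the Krylov spaces are. One copy per sector suffices because circuits made from the generators never change the sector, so the copy can be reused indefinitely.

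Our polynomials are large, and we have not tried to optimize them. The relaxation gap of the Temperley–Lieb chain for $d\ge3$ remains open. The pair-flip chain with three or more colors has sectors of exponential width and is not covered. Its diagram is highly repetitive, and it would be interesting to know whether such repetition can be learned as well.

## A Formal Proofs of the Main Results

### Proof of Lemma 2

All paths and vertices in this proof belong to the diagram of ancestors of $\nu$. We first assume that the local matrices are known exactly.

For $0\le j\le k$, let $U_j=\sum_\mu U_\mu$, summed over the vertices at level $j$. Then $U_0=1$, $U_k=U_\nu$ and $U_j^\dagger U_j=\sum_\mu P_\mu$. Because the diagram is closed under taking parents, $U_j^\dagger U_j\le U_{j-1}^\dagger U_{j-1}$. For an endpoint-preserving matrix $X$ on paths of length $j$, direct substitution gives
$$X_BU_j=U_jX,\tag{4}$$
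where on the right $X$ is read as an element of $\mathcal A_j$.

**Step 1: projectors.** By (2), we can apply the matrix of any generator, or its complex conjugate, to a path register. Substituting these matrices into the level-$j$ mixer lets us apply $g$ or $\bar g$ to that register.

On $V_\mu\otimes\overline{V_{\mu'}}$, the operator $\mathbb E\,g\otimes\bar g$ is the map $X\mapsto\mathbb E\,gXg^\dagger$ on $\operatorname{Hom}(V_{\mu'},V_\mu)$. This also holds when the system has a label outside the diagram. By Hypothesis 1 and Schur's lemma, its powers converge exponentially fast, on valid paths, to
$$Q_j=\sum_{\mu\text{ at level }j}\frac1{N_\mu}\sum_{r,r'\text{ ending at }\mu}|r'\rangle\langle r|\otimes|r'\rangle\langle r|_A .$$
Hence $Q_j$ is available. So is $U_jU_j^\dagger$, which is $Q_j$ times the test that $B$ holds a path with the same endpoint as $A$.

**Step 2: one level.** Let $b_\mu\le w$ be the number of edges leaving $\mu$ in the diagram. For paths $q,q'$ ending at $\mu$ at level $j-1$, define the efficiently implementable isometry
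$$J_j|q'\rangle_A|q\rangle_B=b_\mu^{-1/2}\sum_{e\text{ leaving }\mu}|q'e\rangle_A|qe\rangle_B .$$
By (1), $|r'\rangle\langle q'e|\cdot|q'\rangle\langle q|=|r'\rangle\langle qe|$. In $Q_jJ_jU_{j-1}$ the sum over $q'$ therefore contributes a factor $N_\mu$, and
$$Q_jJ_jU_{j-1}=\sum_{e:\mu\to\mu'}\frac{\sqrt{N_\mu}}{N_{\mu'}\sqrt{b_\mu}}\sum_{q,r'}|r'\rangle\langle qe|\otimes|r'\rangle_A|qe\rangle_B=\Sigma_jU_j .$$
Here $\Sigma_j$ is diagonal in the last edge $e:\mu\to\mu'$ of $B$, with value
$$\sigma_e=\sqrt{N_\mu/(N_{\mu'}b_\mu)} .$$

The available operator $Q_jJ_jU_{j-1}U_{j-1}^\dagger$ thus equals $\Sigma_jU_jU_{j-1}^\dagger$. Now $U_jU_{j-1}^\dagger$ is a partial isometry, and $\Sigma_j$ preserves its range by (4). Applying an odd polynomial $\phi$ to the singular values therefore gives $\phi(\Sigma_j)U_jU_{j-1}^\dagger$. By (4), the product of these operators over $j=1,\dots,k$ is
$$U_\nu F,\qquad F=\sum_{q\text{ ending at }\nu}\Big(\prod_{e\in q}\phi(\sigma_e)\Big)|q\rangle\langle q| .$$

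**Step 3: light edges.** Some $\sigma_e$ may be exponentially small. Put $\epsilon_0=1/(400w)$ and $\tau=\epsilon_0/(4Lw)$. Call $e:\mu\to\mu'$ *light* if $N_\mu/N_{\mu'}<\tau$. Choose $\phi$ of polynomial degree, bounded by $1$, with $\phi\ge1-\epsilon_0/(4L)$ on $[\sqrt{\tau/w},1]$.

Consider a uniformly random path to $\nu$. Given that it visits $\mu'$, it uses $e$ with probability $N_\mu/N_{\mu'}$. So it contains a light edge with probability at most $Lw\tau$. The mean $\bar F$ of the diagonal entries of $F$ therefore satisfies
$$1\ge\bar F\ge1-2Lw\tau-\epsilon_0/4=1-\tfrac34\epsilon_0 .$$

We turn this average bound into an operator norm bound. Let $g$ be a product of polynomially many level-$k$ mixers. By (4), and up to exponentially small error,
$$\mathbb E\,g_B^\dagger\,(U_\nu F)\,g=U_\nu\,\mathbb E\,g^\dagger Fg=U_\nu E_k(F)=\bar F\,U_\nu .$$
Block-encoding this average gives a circuit with error at most $\epsilon_0$.

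**Step 4: inexact data.** The circuit calls the local matrices at most $T_0=\operatorname{poly}(n,m,L,T,w)$ times. Set $\eta=\epsilon_0/T_0$. Replacing each call by a unitary within $\eta$ adds error at most $\epsilon_0$, for a total of $1/(200w)$. ∎

### Proof of Lemma 3

Let $\nu$ be at level $k$. Let $\tilde U$ be the operator block-encoded by the circuit of Lemma 2. We store this circuit and never change it. For an efficiently block-encoded contraction $X$ on paths to $\nu$, put $\tilde X=\tilde U^\dagger X_B\tilde U$. This operator lies exactly in $\mathcal A_k$, and by (4),
$$\|\tilde X-X\|\le1/(100w).$$

**Edge projectors.** Give the edges into $\nu$ distinct numbers $c(e)\in\{1,\dots,w\}$. Set
$$Z=\sum_e\frac{c(e)}wP_e,\qquad Z'=E_{k-1}(\tilde Z).$$
The map $E_{k-1}$ is a limit of averages of conjugations by unitaries in $\mathcal A_{k-1}$, and the convergence is exponential. So $Z'$ is available and Hermitian. Since $E_{k-1}(Z)=Z$, we also have $\|Z'-Z\|\le1/(100w)$.

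Both $Z$ and $Z'$ belong to the algebra of elements of $\mathcal A_k$ that commute with $\mathcal A_{k-1}$. That algebra is a direct sum of matrix blocks, one for each pair $(\mu,\nu')$ of vertices at levels $k-1$ and $k$. The size of a block is the number of edges $\mu\to\nu'$.

Apply Weyl's inequality in each block. For each $e:\mu\to\nu$, the operator $Z'$ has exactly one eigenvalue within $1/(100w)$ of $c(e)/w$. It is simple and occurs in the block $(\mu,\nu)$. All other eigenvalues are within $1/(100w)$ of zero.

The corresponding spectral projectors $P'_e$ are therefore available. They project onto orthogonal copies of the parents, and these copies fill $V_\nu$. So they are exactly the edge projectors of a new gauge, which they determine up to a phase on each edge. Integrating the resolvents over a circle of radius $1/(2w)$ gives $\|P'_e-P_e\|\le1/49$.

**Partial isometries.** Choose a standard edge $e_0:\mu_0\to\nu$, and put $v'_{e_0}=p_{\mu_0}P'_{e_0}$. For every other edge $e:\mu\to\nu$, put
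$$a_e=(p_{\mu_0}P'_{e_0})\,\tilde v_e\,(p_\mu P'_e).$$
Without the primes and the tilde, this expression equals $v_e$. Hence $\|a_e\|\ge1-2/49-1/100>0.9$.

The two outer factors are minimal projectors of $\mathcal A_k$. So $a_e$ is a scalar multiple of $|s_\nu\rangle\langle s_\mu e|$ in the new gauge. Choose the phase on $e$ to make this scalar positive. Then $v'_e=\operatorname{pol}(a_e)$ is available.

**Size.** The circuit for $P'_e$ calls only $\tilde U$ and mixers. The circuit for $v'_e$ calls only $\tilde U$ and edge projectors, because $p_\mu$ is a product of at most $L$ of them. All earlier edge projectors were built in the same way, so the nesting depth does not grow with $k$. ∎

### Proof of Lemma 4

For the analysis, extend the gauge and the standard edges arbitrarily to untrained vertices. Let $K\subseteq V_\nu$ be the span of the vectors $|s_\kappa ef\rangle$, where $\kappa$ is at level $k-2$. Its dimension is $D\le w^2$, and each $u\in S_k$ acts on it as $u^\nu$. Write
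$$K=\bigoplus_\mu I_\mu\otimes F_\mu ,$$
where $\mu$ ranges over the parents of $\nu$, $I_\mu$ is spanned by the edges into $\mu$, and $F_\mu$ is spanned by the edges $\mu\to\nu$. If the level-$(k-1)$ label is trained, resetting that level by Lemma 1 puts the state in $K$.

**Step 1: a rapidly mixing walk on $K$.** A *shuffle* applies to each $I_\mu$ an independent random sign times a random Weyl operator. Its channel is the orthogonal projection onto $\mathcal Y=\bigoplus_\mu1\otimes\operatorname{End}(F_\mu)$. Lemma 1 implements it on trained labels.

One step of the walk consists of a shuffle, a lazy step in $S_k$, and another shuffle. Its channel is positive semidefinite and vanishes on $\mathcal Y^\perp$. Its Dirichlet form on $\mathcal Y$ is $\Theta(1/m)\sum_{u\in S_k}\|[u^\nu,y]\|_2^2$. The channel preserves Hermiticity, so it suffices to bound this form for Hermitian $y$.

Let $y=\bigoplus_\mu1\otimes y_\mu$ be Hermitian with spectrum of diameter $\Delta$. Shift it by a scalar so that $\|y\|=\Delta/2$, and put $\theta=\max_{u\in S_k}\|[u^\nu,y]\|$. Define $\hat y=\bigoplus_\mu1_{V_\mu}\otimes y_\mu$ on $V_\nu$. It commutes with all earlier layers. By (2), $\|[u,\hat y]\|\le\theta$ for $u\in S_k$.

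Let $g$ be a product of $t=n+2$ level-$k$ mixers. Commuting $\hat y$ through the circuit one gate at a time gives $\|[g,\hat y]\|\le tT\theta$. By Hypothesis 1, $\mathbb E\,g\hat yg^\dagger$ is within $2^{-t}\|\hat y\|_2\le\Delta/8$ of a scalar. But $\hat y$ is at distance at least $\Delta/2$ from every scalar. Hence
$$\theta\ge\frac{3\Delta}{8tT}.$$
The traceless part of $y$ has Hilbert–Schmidt norm at most $\sqrt D\,\Delta$. So the walk has gap $\Omega(1/(mDt^2T^2))$. A *run* of polynomially many steps therefore depolarizes $K$ up to exponentially small error.

**Step 2: looking for an untrained parent.** Reset into $K$ and perform the walk. After each lazy step, measure whether the level-$(k-1)$ label is trained, and stop with outcome (a) if it is not. Until we stop, every shuffle can be implemented.

The measurements do not change the channel of the walk, because the next shuffle dephases the label anyway. If an untrained parent exists, a run of the unstopped walk ends in one with probability at least $1/(2D)$, from any initial state in $K$. So each run stops with at least that probability. After $O(w^2\log(1/\epsilon'))$ runs without stopping, we report that all parents are trained. A false report has probability at most $\epsilon'/2$.

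Assume now that all parents are trained. After any level-$k$ experiment, we can reset into $K$ and run the walk. This supplies the maximally mixed state on $K$ as often as we need.

**Step 3: a reproducible pure state.** Let $\delta>0$ be a small parameter. Sample $R=\lceil w^8/\delta^3\rceil$ runs of the walk, and regard them as unitaries $g_1,\dots,g_R$ on $K$ with known circuits. Since a run is depolarizing,
$$\Xi=\frac DR\sum_i\operatorname{vec}(g_i)\operatorname{vec}(g_i)^\dagger$$
has mean equal to the identity, and $\mathbb E\|\Xi-1\|_2^2\le D^4/R$. By Markov's inequality, $\|\Xi-1\|_2\le\delta$ except with probability $O(\delta)$.

We now use the standard device of diagonalizing a random element of the algebra (see Moudgalya & Motrunich, 2023). Let $G=\sum_iz_ig_i$, with independent standard complex Gaussians $z_i$. The matrix $\sqrt{D/R}\,G$ is Gaussian with covariance $\Xi$. By Pinsker's inequality, its law is within total variation distance $O(\delta)$ of that of a matrix with independent standard entries. Up to this error and a scale factor, $G+G^\dagger$ is a GUE matrix.

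GUE eigenvalues form a determinantal process with a Hermitian kernel. Their two-point density is therefore at most the product of the one-point densities, which are bounded by $\operatorname{poly}(D)$. So all spacings exceed $\delta/\operatorname{poly}(D)$, except with probability $O(\delta)$. Also $\sum_i|z_i|\le R/\delta$, except with probability $\delta$.

It follows that the available operator $(G+G^\dagger)/(2\sum_i|z_i|)$ has a simple spectrum on $K$, with inverse-polynomial spacings. Phase estimation locates one eigenvalue. We can then measure the projector onto its eigenvector $\chi\in K$. On the maximally mixed state this measurement succeeds with probability $1/D$. Repeating it determines $D$ and prepares $\chi$ on demand.

**Step 4: coordinates.** Define $\Theta:K\to\mathbb C^R$ by
$$\Theta=\sqrt{D/R}\,\sum_i|i\rangle\langle\chi|g_i^\dagger .$$
The operator $\Theta^\dagger\Theta$ is a compression of $\Xi$, so $\Theta$ is within $\delta$ of an isometry. For an available operator $a$ preserving $K$,
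$$(\Theta a\Theta^\dagger)_{ij}=\frac DR\langle\chi|g_i^\dagger ag_j|\chi\rangle .$$
Hadamard tests estimate each inner product to error $\delta/D$. This gives $\Theta a\Theta^\dagger$ to operator norm error $\delta$.

First take $a=p_\mu$ for each trained $\mu$ at level $k-1$. On $K$ this is the projector onto $|s_\mu\rangle\otimes F_\mu$, which is zero if $\mu$ is not a parent. The Hermitian part of our estimate has exactly $\dim F_\mu$ eigenvalues above $1/2$, so it reveals the edges into $\nu$. An orthonormal basis of the corresponding eigenspace is within $O(\delta)$ of the vectors $\Theta|s_\mu f\rangle$, for some orthonormal basis $\{f\}$ of $F_\mu$. These bases define a gauge on the edges into $\nu$.

Next take $a=v_{e'}uv_e^\dagger$, for edges $e:\kappa\to\mu$ and $e':\kappa\to\mu'$. In the gauge just defined,
$$u^\nu_{e'f',\,ef}=\langle s_{\mu'}f'|\,v_{e'}uv_e^\dagger\,|s_\mu f\rangle .$$
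We obtain each entry to error $O(\delta)$. Rounding each block to the nearest unitary gives $u^\nu$ to error $O(w^2\delta)$. Taking $\delta$ to be a small enough constant times $\min(\eta/w^2,\epsilon')$ completes the proof. ∎

### Proof of Theorem 1

Decrease $\eta$ if necessary so that $\eta\le\epsilon$. Initially only the root is trained. We process the training states one at a time, repeating the following round on the current state.

1. For $j=1,2,\dots,L$, measure whether the level-$j$ label is trained. If all are, read the sector using $W_L$ and move to the next state. Otherwise stop at the first untrained level $k$.
2. Run Lemma 4. On outcome (a), start a new round.
3. On outcome (b), apply Lemma 3 to the new vertex $\nu$.
4. Lemma 1 now lets us reset the state to $|s_\nu\rangle$ repeatedly. Use Hadamard tests to estimate
$$u^\nu_{e'f',\,ef}=\langle s_\nu|\,v_{f'}v_{e'}\,u\,v_e^\dagger v_f^\dagger\,|s_\nu\rangle$$
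in the new gauge, and round to unitaries within $\eta$. Declare $\nu$ trained.

Every operation preserves the sector of the training state, so each vertex we meet is an ancestor of $\Gamma$.

After step 1, the state may be a superposition of several untrained labels at level $k$. The rest of the round uses only level-$k$ circuits, which commute with every $P_\nu$ at that level. Its outcomes are therefore distributed as if $\nu$ had been measured first, and Lemma 4 applies.

The operators in step 4 are exact up to the exponentially small errors of Section 2.3. The accuracy of that step is thus limited only by its own sampling error, and no statistical error passes from one vertex to the next. The same $\eta$ works at every level.

After outcome (a), the next round stops at a strictly lower level. Outcome (a) is impossible at level $1$, and at most $Lw$ vertices need training. So there are at most $L^2w+M$ rounds. We give each round failure probability at most $\epsilon/(L^2w+M)$. Each takes polynomial time, by the uniform size bound in Lemma 3.

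At the end, every sector of $\Gamma$ is trained, and hence so is every ancestor. This gives outputs 1 and 2, and Lemma 1 gives output 3. To classify a state, measure $W_L^\dagger W_L$. If the measurement accepts, apply $W_L$ and read the last edge. ∎

## B Details on the Examples

We use one observation to bound $\gamma$. Suppose $E_k$ is an average of conjugations by products of at most $\ell$ unitaries $r$, each a fixed polynomial in boundedly many $u^{\pm1}$. Then $\|[r,X]\|_2\le C\max_u\|[u,X]\|_2$ for a constant $C$. Telescoping gives
$$\|X-E_k(X)\|_2\le C\ell\max_u\|[u,X]\|_2,\qquad\text{so}\qquad\gamma\ge(C\ell)^{-2}.\tag{5}$$

### Proof of Proposition 3

Take one qubit for each possible edge of a graph on $a$ vertices. Use a single layer, consisting of the Pauli $Z$ on each qubit and the $a-1$ adjacent vertex transpositions. The sectors are the spans of the isomorphism classes of graphs.

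The map $E_1$ is dephasing followed by averaging over vertex permutations. So (5) applies with $\ell=O(a^2)$, and Hypothesis 1 holds with polynomial $T$. Train on the basis state of one graph and classify the basis state of the other. The classifier reports a sector outside $\Gamma$ exactly when the graphs are not isomorphic. ∎

### Proof of Proposition 4

**The $t$–$J_z$ chain.** Let $r_i$ exchange sites $i$ and $i+1$ if exactly one of them is empty, and act trivially otherwise. The $r_i$ represent the symmetric group: they permute the pattern of occupied sites and preserve the spin string. Together with the diagonal operators on the first $k$ sites, $r_1,\dots,r_{k-1}$ generate $\mathcal A_k$.

Permutations of basis states commute with dephasing. So $E_k$ is dephasing by random on-site phases, followed by averaging over the symmetric group. Thus (5) applies with $\ell=O(L^2)$.

The ancestors of a spin string are among its prefixes. Each has at most two incoming edges, according to whether the last site is empty. This gives the width bound.

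**The Temperley–Lieb chain.** We use the following standard facts for $d\ge2$ (Wenzl, 1987; Goodman et al., 1989). The vertices at level $k$ are the nonnegative integers $j=k,k-2,\dots$, with single edges $j\to j\pm1$. In particular $w\le L$.

Let $f_{[a,b]}$ be the Jones–Wenzl projector onto the common kernel of the generators inside $[a,b]$. The projector onto the path $0,1,0,\dots,0,1,2,\dots,j$ is
$$p_{k,j}=h_1h_3\cdots h_{k-j-1}\,f_{[k-j+1,k]} .$$
For $j\ge1$,
$$h_kf_{[k-j+1,k]}h_k=c_j\,f_{[k-j+1,k-1]}h_k,\qquad c_j=\frac{[j+1]}{d\,[j]}\ge\frac12 ,$$
where $[0]=0$, $[1]=1$ and $[j+1]=d[j]-[j-1]$.

For $d=2$, the operators $1-2h_i$ become swaps after a change of basis on alternate sites. So $E_k$ is an average over the symmetric group, and (5) applies with $\ell=O(L^2)$.

Now let $d\ge3$. The Temperley–Lieb algebra is represented faithfully by the ferromagnetic XXZ chain with anisotropy $d/2$ and kink boundary fields. By Koma & Nachtergaele (1997), the nonzero spectrum of $\sum_ih_i$ on $j\ge2$ sites is therefore at least $1-(2/d)\cos(\pi/j)$. Hence every $f_{[a,b]}$, and so every $p_{k,j}$, is available.

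Take the paths above as the standard paths. For the edge $j\to j+1$ leaving level $k$, we have $v_e=p_{k+1,j+1}$. For the edge $j\to j-1$, put
$$a=(d\,h_{k-j+1}h_{k-j+2})\cdots(d\,h_{k-1}h_k)\;h_k\,p_{k,j},$$
where the product in parentheses is empty if $j=1$.

Each factor $d\,h_ih_{i+1}=\operatorname{pol}(h_ih_{i+1})$ is available. It moves an entangled pair one site to the left and teleports the displaced site two places to the right. It follows that $aa^\dagger=c_j\,p_{k+1,j-1}$.

By (1), $p_{k,j}$ is the sum of the projectors onto the upward and downward extensions of its path. The operator $h_k$ annihilates the upward one. Hence $\operatorname{pol}(a)=v_e$ for a suitable phase on $e$, and it is available because $c_j\ge1/2$. Lemma 1 now gives every $W_k$, and Proposition 2 gives the mixers. ∎
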